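# Existence of pointwise compact approximations as generalized derivatives of multivalued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which multifunctions between separable Banach spaces have a norm bounded, pointwise compact strong approximation. A necessary condition is the finiteness of a modulus that combines calmness with a set-contraction constant of the difference quotients. For multifunctions from $\ell_r$ to $\ell_r$, $1\le r<\infty$, this modulus equals the infimum of the norm bounds of such approximations. For reflexive domains we characterize the pairs of spaces for which the condition is sufficient. With $1<r,s<\infty$, it is sufficient for $(\ell_r,\ell_s)$ exactly when $r\le s$, and for $(L_r,L_s)$ exactly when $r\le2\le s$. The same characterization holds at order 2 for a fixed first derivative. When the domain is reflexive and sufficiency fails, the first-order optimality condition of Khanh and Tuan is vacuous for a generic Lipschitz positively homogeneous objective, whichever asymptotically pointwise compact approximation is used.

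**Key words.** Approximations and strong approximations, asymptotic pointwise compactness, measure of noncompactness, asymptotic uniform convexity, weak efficiency

**Mathematics Subject Classification:** 49J52, 90C29, 47H08, 46B20

## 1. Introduction and preliminaries

An optimality condition applies only to mappings that possess the derivative it uses, so a generalized derivative needs an existence theory. Approximations were introduced by Jourani and Thibault [10] for order 1 and by Allali and Amahroq [2] for order 2. They are closely related to Ioffe's prederivatives [9]. To pass to limits in infinite dimensions, Khanh and Tuan [11, 12] required them to be asymptotically pointwise compact, and in [13] they extended the theory to multifunctions. The hypothesis remains in use, see Gadhi and Ichatouhane [8]. The second-order theorems of [13] require in addition that the first-order approximation be norm bounded.

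Which mappings satisfy these hypotheses? A Fréchet derivative is an approximation, and so is the Clarke Jacobian of a locally Lipschitz mapping in finite dimensions. The closest general result known to us is due to Chen, Nashed and Qi [5]. Their Hahn–Banach construction of slant derivatives gives every calm mapping a bounded approximation, but it gives no compactness when the range is infinite dimensional. Cibulka, Dontchev and Kruger [6] use the measure of noncompactness, in operator norm, of an approximating set that is given in advance. We have found no existence criterion for pointwise compact approximations, even for Lipschitz positively homogeneous mappings of a Hilbert space.

We give such a criterion in terms of Darbo's idea of a set-contraction [7] and determine, for reflexive domains, exactly when it is valid. Section 2 introduces the criterion and proves its necessity. Section 3 contains the first-order existence theorems and their converse. Section 4 treats order 2, and Section 5 gives the consequences for optimality conditions.

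Throughout, $X$ and $Y$ are nonzero **separable real Banach spaces**, $F:X\to2^Y$, and $y_0\in F(x_0)$. We write $B_X$ for the closed unit ball, $S_X$ for the unit sphere, $d$ for distance and $E^\perp$ for the annihilator of $E$. The spaces of bounded linear and bilinear mappings are $L(X,Y)$ and $B(X,X,Y)$. For $g\in X^*$ and $u\in Y$, $g\otimes u$ is the operator $x\mapsto g(x)u$. For a set $A$ of linear or bilinear mappings, $\|A\|=\sup_{M\in A}\|M\|$. The Hausdorff measure of noncompactness $\chi(V)$ is the infimum of those $t$ for which finitely many balls of radius $t$ cover $V$. We denote by $\mathcal H$ the Banach space of Lipschitz positively homogeneous mappings $X\to Y$, normed by the Lipschitz constant. Finally, $L_r=L_r[0,1]$, and $r'$ is the exponent conjugate to $r$.

**Definition 1.1** [13]

(i) A set $A\subseteq L(X,Y)$ is a first-order *strong approximation* of $F$ at $(x_0,y_0)$ if
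$$\sup_{y\in F(x)}d\big(y-y_0,A(x-x_0)\big)=o(\|x-x_0\|)$$
as $x\to x_0$ in $\operatorname{dom}F\setminus\{x_0\}$. With inf in place of sup, $A$ is an *approximation*.

(ii) A pair $(A,B)$, with $B\subseteq B(X,X,Y)$, is a *second-order strong approximation* if $A$ is a first-order one and
$$\sup_{y\in F(x)}d\big(y-y_0,A(x-x_0)+B(x-x_0,x-x_0)\big)=o(\|x-x_0\|^2).$$

(iii) A set of linear or bilinear mappings is *asymptotically p-compact* if each bounded sequence in it has a pointwise convergent subsequence and, for each sequence in it with $\|M_n\|\to\infty$, a subsequence of $M_n/\|M_n\|$ converges pointwise to a nonzero limit.

We call a set *p-compact* if it is norm bounded and asymptotically p-compact. By a diagonal argument, a bounded $A\subseteq L(X,Y)$ is p-compact if and only if $Ax$ is relatively compact for all $x$ in a dense set. In that case $A\Omega$ is relatively compact for every compact $\Omega$. As in [13], p-cl$A$ consists of the pointwise limits of sequences $M_n\in A$, and p-$A_\infty$ of the pointwise limits of sequences $t_nM_n$ with $M_n\in A$ and $t_n\to0^+$.

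A set is a first-order approximation of $F$ exactly when it is a strong approximation of some selection of $F$. It therefore suffices to study strong approximations.

## 2. Approximations and measures of noncompactness

Without a norm bound, existence places no restriction on $F$.

**Proposition 2.1.** If $\dim X\ge2$, there are asymptotically p-compact sets $A$ and $B$ such that $Av$ and $B(v,v)$ are dense in $Y$ for every $v\neq0$. Thus $(A,B)$ is a second-order strong approximation of every multifunction at every point of its graph.

*Proof.* Let $(g_n,y_n)$ enumerate the product of a countable subset of $S_{X^*}$ separating the points of $X$ and a countable dense subset of $Y$. Fix $\bar y\in S_Y$, let $\Sigma$ be the unit sphere of a two-dimensional subspace of $X^*$, and put $t_n=n(1+\|y_n\|)$. Let $A$ and $B$ consist, respectively, of the mappings
$$g_n(x)y_n+t_nh(x)\bar y,\qquad g_n(x)g_n(x')y_n+t_nh(x)h(x')\bar y\qquad(n\ge1,\ h\in\Sigma).$$
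Every $v$ is annihilated by some $h\in\Sigma$, which gives density. For fixed $n$ the mappings form a norm compact set and have norm at least $n$. After normalization they approach, as $n\to\infty$, a fixed compact set of mappings of norm one. □

We therefore turn to bounded approximations. For $\delta>0$ and $V\subseteq S_X$ put
$$Q_\delta=\Big\{\frac{(x-x_0,\;y-y_0)}{\|x-x_0\|}\ \Big|\ 0<\|x-x_0\|<\delta,\ y\in F(x)\Big\},$$
$$Q_\delta(V)=\{w\mid (v,w)\in Q_\delta\text{ for some }v\in V\}.$$
Then $A$ is a first-order strong approximation if and only if
$$\sup_{(v,w)\in Q_\delta}d(w,Av)\to0\quad\text{as }\delta\to0^+.\tag{1}$$
For $f\in\mathcal H$ at $(0,0)$, this says that $f(v)\in\operatorname{cl}(Av)$ for all $v$.

**Definition 2.1.** The modulus $\mu(F)\in[0,\infty]$ of $F$ at $(x_0,y_0)$ is the infimum of all $c\ge0$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that
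$$Q_\delta(S_X)\subseteq(c+\varepsilon)B_Y\quad\text{and}\quad\chi(Q_\delta(V))\le c\chi(V)+\varepsilon\ \text{ for all }V\subseteq S_X.$$

**Theorem 2.1 (Necessary condition).** If $A$ is a p-compact first-order strong approximation of $F$ at $(x_0,y_0)$, then $\mu(F)\le\|A\|$.

*Proof.* By (1), for small $\delta$ we have $Q_\delta(V)\subseteq AV+\varepsilon B_Y$ for all $V\subseteq S_X$. If $V\subseteq\Omega+tB_X$ with $\Omega$ finite, then $AV\subseteq A\Omega+t\|A\|B_Y$, and $A\Omega$ is relatively compact. □

**Example 2.1.** Let $f$ be $L$-Lipschitz on $x_0+3\delta B_X$ and directionally differentiable at $x_0$. Then $\mu(f)\le L$. Indeed, if $V\subseteq\Omega+tB_X$ with $\Omega$ finite and $t\le2$, we may assume $\Omega\subseteq3B_X$. Then $Q_\delta(V)$ lies within distance $Lt$ of the relatively compact set
$$\{(f(x_0+\lambda a)-f(x_0))/\lambda\mid a\in\Omega,\ 0<\lambda<\delta\}.$$
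In particular, $\mu(f)<\infty$ at $(0,0)$ for every $f\in\mathcal H$.

We shall use the modulus through the following lemma.

**Lemma 2.1.** Let $c>\mu(F)$ and $\eta_0\ge\eta_1\ge\dots>0$. There are $\delta_0\ge\delta_1\ge\dots>0$ such that $Q_{\delta_0}(S_X)\subseteq cB_Y$ and the following holds. For every $k\ge1$ and every finite dimensional subspace $E\subseteq X$, there is a finite dimensional subspace $G\subseteq Y$ with
$$d(w,G)\le c\,d(v,E)+\max\{\eta_k,\eta_n\}\quad\text{for all }n\ge0,\ (v,w)\in Q_{\delta_n}.$$

*Proof.* Choose decreasing $\delta_n$ such that the first inclusion holds and $\chi(Q_{\delta_n}(V))\le c\chi(V)+\eta_n/3$ for all $V$. Given $k$ and $E$, take an integer $m\ge3c/\eta_k$ and put
$$V_i=\{v\in S_X\mid d(v,E)\le i/m\},\qquad 1\le i\le m.$$
Then $\chi(V_i)\le i/m$. For $n\le k$, cover $Q_{\delta_n}(V_i)$ by finitely many balls of radius $ci/m+2\eta_n/3$. Let $G$ be the span of all the centers. Each $v\in S_X$ lies in some $V_i$ with $i/m\le d(v,E)+1/m$, which proves the estimate for $n\le k$. For $n>k$ use $Q_{\delta_n}\subseteq Q_{\delta_k}$. □

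## 3. First-order existence conditions

We begin with a case, including separable Hilbert space, in which Theorem 2.1 is exact.

**Theorem 3.1 (Exact formula).** Let $X=Y=\ell_r$, $1\le r<\infty$. With $\inf\emptyset=\infty$,
$$\mu(F)=\inf\{\|A\|\mid A\text{ is a p-compact first-order strong approximation of }F\text{ at }(x_0,y_0)\}.$$

The triangular operator in the proof is an $\ell_r$ version of the one in Lance's interpolation theorem for nest algebras [14]. We construct it directly.

*Proof.* Theorem 2.1 gives one inequality. Let $c>\mu(F)$ and $0<\theta<1$, and put $\gamma=c+\theta$, $\zeta_k=\theta2^{-k}$. Let $P_k$ be the projection onto the first $k$ coordinates, with $P_0=0$.

Apply Lemma 2.1 with $\eta_k=\theta\zeta_k/2$ and $E=P_kX$. A point of $G$ nearest to $w$ lies in the compact set $G\cap2cB_Y$, on which $P_m\to I$ uniformly. Hence there are $0=m_0<m_1<\cdots$ such that, for all $k,n\ge0$ and $(v,w)\in Q_{\delta_n}$,
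$$\|w-P_{m_k}w\|\le c\|v-P_kv\|+\theta\max\{\zeta_k,\zeta_n\}.\tag{2}$$

The set $\Omega=\{z\mid |z_i|\le\zeta_{i-1},\ i\ge1\}\subseteq2\theta B_X$ is compact, and
$$\mathcal T=\{T\mid\|T\|\le\gamma,\ T(P_kX)\subseteq P_{m_k}Y\text{ for all }k\}$$
is p-compact. Consequently
$$A=\{T(I+g\otimes z)\mid T\in\mathcal T,\ g\in B_{X^*},\ z\in\Omega\}$$
is p-compact, and $\|A\|\le\gamma(1+2\theta)$. Since $c$ and $\theta$ are arbitrary, it remains to check (1).

Fix $(v,w)\in Q_{\delta_n}$. Put $v'=v+z$, where $|z_i|=\zeta_{i-1}$ and $z_iv_i\ge0$. The numbers $\alpha_k=\|v'-P_kv'\|$ dominate both $\|v-P_kv\|$ and $\zeta_k$. Let $l$ be the first index with $\alpha_l\le\zeta_n$, and put $w'=P_{m_l}w$. By (2),
$$\|w-w'\|\le\gamma\zeta_n,\qquad\beta_k:=\gamma^{-1}\|w'-P_{m_k}w'\|\le\alpha_k\quad(k\ge0).$$

Let $u_i=(P_{m_i}-P_{m_{i-1}})w'$. The intervals $I_j=(\alpha_j^r,\alpha_{j-1}^r]$ and $J_i=(\beta_i^r,\beta_{i-1}^r]$ have lengths $|v_j'|^r>0$ and $\gamma^{-r}\|u_i\|^r$. Define
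$$\hat x=\sum_j\frac{x_j}{v'_j}\mathbf 1_{I_j},\qquad Tx=\sum_{i:\,u_i\ne0}\Big(\frac1{|J_i|}\int_{J_i}\hat x\Big)u_i.$$
Jensen's inequality gives $\|Tx\|^r\le\gamma^r\int|\hat x|^r=\gamma^r\|x\|^r$. If $x\in P_kX$, then $\hat x$ vanishes on $(0,\alpha_k^r]$, which contains $J_i$ for $i>k$. Thus $T\in\mathcal T$.

For $x=v'$ we have $\hat x=1$ on every $J_i$, so $Tv'=w'$. Taking $g\in B_{X^*}$ with $g(v)=1$, we get $w'=T(I+g\otimes z)v\in Av$. Hence $d(w,Av)\le\gamma\zeta_n$. □

**Example 3.1.** Let $f(u)=\max\{u,0\}$ on $L_2$. No norm compact set approximates $f$ at $(0,0)$. Otherwise, along a subsequence of the Rademacher functions $u_n$, we would have $M_nu_n=(1+u_n)/2$ with $M_n$ norm convergent. The left side tends weakly to $0$ and the right side to $1/2$. The obvious approximation, by multiplications with indicator functions, is not even p-compact. Nevertheless, Theorem 3.1 and Example 2.1 give p-compact approximations with $\|A\|\le1+\varepsilon$ for every $\varepsilon>0$.

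For other spaces the answer depends on an asymptotic form of Hölder's inequality. If $X$ is reflexive, then $K=B_X\times B_{Y^*}$ is compact and metrizable in the product of the weak and weak\* topologies.

**Definition 3.1.** Let $X$ be reflexive. We call $(X,Y)$ a *Hölder pair* if there is a bounded function $q:K\to\mathbb R$ such that, whenever $(x_n,y_n^*)\to(x,y^*)$ in $K$,
$$\liminf_n\big[q(x_n,y_n^*)-\|x_n-x\|\,\|y_n^*-y^*\|\big]\ge q(x,y^*).\tag{3}$$

If $X$ or $Y$ is finite dimensional, $q=0$ will do. For $X=Y=\ell_r$, Hölder's inequality shows that $q(x,y^*)=\|x\|\|y^*\|$ works.

**Theorem 3.2 (Sufficient condition).** Let $X$ be reflexive and let $(X,Y)$ be a Hölder pair, with $|q|\le b$. If $\mu(F)<c<\infty$, then $F$ has a p-compact first-order strong approximation $A$ at $(x_0,y_0)$ with $\|A\|\le1248(b+1)c$.

Step 1 below is modeled on the duality between asymptotic convexity and smoothness. The successive choice of subspaces is modeled on the games used to study weakly null trees. See [4, 15] for both.

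*Proof.* *Step 1.* For finite rank $T\in L(X,Y)$ put
$$\Phi(T)=\sup_{(x,y^*)\in K}\big[\langle y^*,Tx\rangle-q(x,y^*)\big].$$
This function is 1-Lipschitz, and $|\Phi(T)-\|T\||\le b$. Let $\mathcal T$ be a norm compact set of finite rank operators and let $\varepsilon>0$. We claim that there are a finite dimensional $E\subseteq X$ and a closed finite codimensional $Z\subseteq Y$ such that
$$\Phi(T+g\otimes u)\le\Phi(T)+\varepsilon\quad\text{if }T\in\mathcal T,\ g\in E^\perp,\ u\in Z,\ \|g\otimes u\|\le1.\tag{4}$$

By compactness it suffices to treat one $T$. If the claim fails, then for every pair $\alpha=(E,Z)$ there are $g_\alpha\in E^\perp\cap B_{X^*}$, $u_\alpha\in Z\cap B_Y$ and $(x_\alpha,y^*_\alpha)\in K$ with
$$\langle y_\alpha^*,Tx_\alpha\rangle+g_\alpha(x_\alpha)\langle y_\alpha^*,u_\alpha\rangle-q(x_\alpha,y_\alpha^*)>\Phi(T)+\varepsilon.$$
Direct the pairs by increasing $E$ and decreasing $Z$, and pass to a subnet with $(x_\alpha,y_\alpha^*)\to(x,y^*)$. Eventually $g_\alpha(x)=0$ and $\langle y^*,u_\alpha\rangle=0$, so the middle term is at most $\|x_\alpha-x\|\|y_\alpha^*-y^*\|$. The first term converges because $T$ has finite rank. Since $K$ is metrizable, (3) also holds for nets. We obtain $\langle y^*,Tx\rangle-q(x,y^*)\ge\Phi(T)+\varepsilon$, a contradiction.

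*Step 2.* Take $\delta_n$ from Lemma 2.1 with $\eta_n=c2^{-n}$. We construct increasing finite dimensional subspaces $E_k\subseteq X$, $D_k\subseteq X^*$, $G_k\subseteq Y$ and decreasing closed finite codimensional subspaces $Z_k\subseteq Y$. For $k=0$ the first three are $\{0\}$, and $Z_0=Y$. At stage $k\ge1$ we make three choices, in the following order.

(a) Choose $E_k$, containing the $k$th term of a fixed dense sequence in $X$, and $Z_k$ so that (4) holds with $\varepsilon=2^{-k}$ and $\mathcal T=\{T\in D_{k-1}\otimes G_{k-1}\mid\|T\|\le k\}$.

(b) Choose $D_k$ so that, for all $i<k$ and $x\in E_k$, some $g\in D_k\cap E_i^\perp\cap B_{X^*}$ satisfies $g(x)\ge\frac23d(x,E_i)$. For this, apply the Hahn–Banach theorem to a finite $\frac13$-net of the unit sphere of each $E_k/E_i$.

(c) Choose $G_k$ so that, for all $n$ and $(v,w)\in Q_{\delta_n}$, there is $w_k\in G_k$ with
$$w-w_k\in Z_k,\qquad\|w-w_k\|\le6c\max\{d(v,E_k),2^{-k},2^{-n}\}.\tag{5}$$

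To see that (c) is possible, note that the unit ball of $Y/Z_k$ lies in the convex hull of finitely many points of norm less than 2. Lifting these points gives a finite dimensional $G'$ such that each $y\in Y$ has some $y'\in G'$ with $y-y'\in Z_k$ and $\|y'\|\le2\|y\|$. Let $G$ be given by Lemma 2.1 for $k$ and $E_k$, and put $G_k=G_{k-1}+G+G'$. If $\bar w\in G$ is nearest to $w$ and $y=w-\bar w$, then $w_k=\bar w+y'$ satisfies $w-w_k\in Z_k$ and $\|w-w_k\|\le3d(w,G)$. This gives (5). For $k=0$, (5) holds with $w_0=0$.

The set $\Omega=\{\sum_{k\ge1}y_k\mid y_k\in G_k,\ \|y_k\|\le96c2^{-k}\}$ is compact. Let $A$ consist of all operators $T+g\otimes u$ with
$$\|T\|\le1152(b+1)c,\qquad T(E_k)\subseteq G_k\ \text{ for all }k,\qquad g\in B_{X^*},\qquad u\in\Omega.$$
This set has the stated bound. It is p-compact, since $Ax$ is relatively compact for $x\in\bigcup_kE_k$.

*Step 3.* Fix $n\ge1$ and $(v,w)\in Q_{\delta_n}$. Put $\rho_k=\max\{d(v,E_k),2^{-k}\}$. Let $k_0=0$, and let $k_j$ be the first $k$ with $\rho_k\le\rho_{k_{j-1}}/4$. Let $l$ be the first index with $\rho_{k_l}\le2^{-n}$. For $1\le j\le l$ put $u_j=w_{k_j}-w_{k_{j-1}}$ and $a_j=\rho_{k_j-1}$. The minimality of $k_j$ gives $\rho_{k_{j-1}}<4a_j$. Hence, by (5),
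$$u_j\in G_{k_j}\cap Z_{k_{j-1}},\qquad\|u_j\|\le12c\rho_{k_{j-1}}\le48ca_j,\qquad\Big\|w-\sum_{j=1}^lu_j\Big\|\le6c2^{-n}.\tag{6}$$

Call $j$ *light* if $a_j=2^{1-k_j}$, and *heavy* otherwise. The sum $u$ of the $u_j$ over light indices belongs to $\Omega$.

For heavy $j$ we have $d(v,E_{k_j-1})=a_j$, while some $v'\in E_{k_{j+1}}$ satisfies $\|v-v'\|\le\rho_{k_j}/4\le a_j/4$. Applying (b) to $v'$ gives a functional whose value at $v$ is at least $\frac23\cdot\frac34a_j-\frac14a_j=\frac14a_j$. After rescaling we have
$$g_j\in D_{k_{j+1}}\cap E_{k_j-1}^\perp,\qquad g_j(v)=1,\qquad\|g_j\|\le4/a_j.$$
Put $T=\sum_{j\text{ heavy}}g_j\otimes u_j$. For each $k$, either $k_j>k$ and $g_j$ vanishes on $E_k$, or $u_j\in G_k$. So $T(E_k)\subseteq G_k$.

*Step 4.* The operators $R_j=(192c)^{-1}g_j\otimes u_j$ have norm at most 1. Consider the heavy indices in one residue class modulo 3, and add the corresponding $R_j$ in increasing order. The first has $\Phi(R_j)\le b+1$.

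When a later $R_j$ is added, put $k=k_{j-1}$. All earlier indices are at most $j-3$, so the preceding sum has norm at most $k$ and lies in
$$D_{k_{j-2}}\otimes G_{k_{j-2}}\subseteq D_{k-1}\otimes G_{k-1}.$$
Moreover $g_j\in E_k^\perp$ and $u_j\in Z_k$. By (a), $\Phi$ increases by at most $2^{-k}$. The whole sum therefore has $\Phi\le b+2$, and hence norm at most $2b+2$.

Adding the three classes gives $\|T\|\le1152(b+1)c$. Choose $g\in B_{X^*}$ with $g(v)=1$. Then $T+g\otimes u\in A$ maps $v$ to $\sum_{j=1}^lu_j$, and (6) proves (1). □

For the converse, call a sequence $(x_n,y_n^*)$ in $S_X\times S_{Y^*}$ a *null pair* if $x_n\to0$ weakly and $y_n^*\to0$ weakly\*. An operator $M\in L(X,Y)$ is *adapted* to a family $\mathcal S$ of null pairs if
$$\limsup_n\langle y_n^*,Mx_n\rangle\ge1\quad\text{for every member of }\mathcal S.$$
The next lemma encodes such a family in one nonlinear mapping.

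**Lemma 3.1.** Let $\mathcal S$ be a countable family of null pairs, $e\in S_X$ and $0<\lambda\le1$. There is $f\in\mathcal H$ for which each of the following conditions implies that some operator is adapted to $\mathcal S$:

(a) there is a p-compact $A\subseteq L(X,Y)$ with $f(v)\in\operatorname{cl}(Av)$ for all $v\in e+\lambda B_X$;

(b) there is a p-compact $B\subseteq B(X,X,Y)$ with $\|v\|f(v)\in\operatorname{cl}B(v,v)$ for all $v\in e+\lambda B_X$.

*Proof.* If $A$ is p-compact, so is
$$\widehat A=\{(x,x')\mapsto g(x)Mx'\mid g\in B_{X^*},\ M\in A\},\tag{7}$$
and $\widehat A(v,v)\supseteq\|v\|Av$. So (a) implies (b), and we need only treat (b). We may assume $\mathcal S\neq\emptyset$.

*Construction of $f$.* List the members of $\mathcal S$ as $(x_{j,n},y^*_{j,n})_n$, $j\ge1$, repeating each infinitely often. Choose $y_{j,n}\in2B_Y$ with $\langle y_{j,n}^*,y_{j,n}\rangle=1$, and $\xi\in S_{X^*}$ with $\xi(e)=1$. For fixed $j$, the vectors $h_{j,n}=x_{j,n}-\xi(x_{j,n})e$ are weakly null and their norms tend to 1. Hence there is an infinite $\Lambda_j\subseteq\{j,j+1,\dots\}$ such that
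$$\|h_{j,n}-x_{j,n}\|\le1/j,\qquad\|h_{j,n}-h_{j,n'}\|\ge1/2\qquad(n,n'\in\Lambda_j,\ n\ne n').$$

Put $\lambda_j=\lambda/(100^jj!)$. For a finite (possibly empty) or infinite sequence $\tau=(n_1,n_2,\dots)$ with $n_i\in\Lambda_i$, set
$$v_\tau=e+\sum_i\lambda_ih_{i,n_i},\qquad w_\tau=\sum_i\lambda_iy_{i,n_i}.$$
Then $\xi(v_\tau)=1$ and $\|v_\tau-e\|\le\lambda$.

For $\tau$ of length $j\ge1$, let $U_\tau$ and $U'_\tau$ be the closed balls about $v_\tau$ of radii $\lambda_j/8$ and $\lambda_j/16$. Since $3\lambda_{j+1}<\lambda_j/16$, each $U_{(\tau,n)}$ lies in $\operatorname{int}U'_\tau$. It follows that distinct balls $U_\tau$ of length $j$ are at least $\lambda_j/4$ apart, and that all the shells $U_\tau\setminus\operatorname{int}U_\tau'$ are pairwise disjoint. Define
$$\varphi(x)=\sum_{j\ge1}\ \sum_{\tau=(n_1,\dots,n_j)}\min\{\lambda_j,(2\lambda_j-16\|x-v_\tau\|)^+\}\,y_{j,n_j}.$$
Each term is 32-Lipschitz, vanishes off $U_\tau$, and is locally constant off its shell. Each partial sum over $j\le m$ is thus locally, hence globally, 32-Lipschitz. So is the uniform limit $\varphi$. Moreover $\|\varphi(x)\|\le1$ everywhere, $\varphi=0$ outside $2B_X$, and $\varphi(v_\sigma)=w_\sigma$ for every infinite $\sigma$.

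Put $f(x)=\xi(x)\varphi(x/\xi(x))$ if $\xi(x)>0$, and $f(x)=0$ otherwise. To check the Lipschitz property, let $f(x)\ne0$, $t=\xi(x)$ and $t'=\xi(x')$, so that $\|x\|\le2t$. If $t'\le0$, then $\|f(x)\|\le t\le\|x-x'\|$. If $t'>0$, then
$$\|f(x)-f(x')\|\le|t-t'|+32\|(t'-t)x/t+x-x'\|\le97\|x-x'\|.$$
Thus $f\in\mathcal H$, and $f(v_\sigma)=w_\sigma$ for infinite $\sigma$.

*Construction of an adapted operator.* Let $B$ be as in (b). We choose $\sigma=(n_j)$ inductively. Given $\tau=(n_1,\dots,n_{j-1})$, the set
$$\Omega_j=[1,2]w_\tau-\operatorname{cl}B(v_\tau,v_\tau)$$
is compact. So we can take $n_j\in\Lambda_j$ with $|\langle y_{j,n_j}^*,y\rangle|\le\lambda_{j+1}$ for all $y\in\Omega_j$.

Let $v=v_\sigma$, so that $1\le\|v\|\le2$. By (b), some pointwise limit $N$ of elements of $B$ satisfies $N(v,v)=\|v\|w_\sigma$. Put $M=N(v,\cdot)+N(\cdot,v)$. For $\tau=(n_1,\dots,n_{j-1})$ and $h=v-v_\tau$, bilinearity gives
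$$Mh-N(h,h)-\|v\|(w_\sigma-w_\tau)=\|v\|w_\tau-N(v_\tau,v_\tau)\in\Omega_j.$$
As $j\to\infty$, we have $h=\lambda_jx_{j,n_j}+o(\lambda_j)$, $w_\sigma-w_\tau=\lambda_jy_{j,n_j}+o(\lambda_j)$ and $N(h,h)=o(\lambda_j)$. Apply $y^*_{j,n_j}$ and divide by $\lambda_j$. This yields
$$\langle y^*_{j,n_j},Mx_{j,n_j}\rangle\to\|v\|\ge1.$$
Since $n_j\ge j$ and each member of $\mathcal S$ recurs infinitely often, $M$ is adapted to $\mathcal S$. □

**Theorem 3.3 (Characterization).** Let $X$ be reflexive. The following are equivalent.

(i) Every multifunction $F:X\to2^Y$ with $\mu(F)<\infty$ at $(x_0,y_0)$ has a p-compact first-order strong approximation there.

(ii) Every $f\in\mathcal H$ has a p-compact first-order approximation at $(0,0)$.

(iii) Every countable family of null pairs has an adapted operator.

(iv) $(X,Y)$ is a Hölder pair.

*Proof.* Example 2.1 gives (i)⇒(ii), Lemma 3.1 gives (ii)⇒(iii), and Theorem 3.2 gives (iv)⇒(i).

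Assume (iii). There is $b$ such that, for every countable $\mathcal S$, the set $\mathcal M(\mathcal S)$ of adapted operators of norm at most $b$ is nonempty. Otherwise the union of counterexamples for $b=1,2,\dots$ would violate (iii). On $X\times Y^*$ define
$$q_{\mathcal S}(x,y^*)=\sup_{M\in\mathcal M(\mathcal S)}\langle y^*,Mx\rangle,\qquad q=\inf_{\mathcal S\text{ countable}}q_{\mathcal S}.$$
Enlarging $\mathcal S$ decreases $q_{\mathcal S}$. By taking countable unions, we can therefore find, for any countable set of points, an $\mathcal S$ with $q_{\mathcal S}=q$ on that set. The equality persists when $\mathcal S$ is enlarged. In particular,
$$q\text{ is sublinear in each variable, and }|q(x,y^*)|\le b\|x\|\|y^*\|.\tag{8}$$

Let $x_n\to x$ weakly and $y_n^*\to y^*$ weakly\*. To prove (3), we may pass to a subsequence and assume that $q(x_n,y_n^*)$, $\|x_n-x\|$ and $\|y_n^*-y^*\|$ converge. Let $\rho$ be the product of the last two limits. Choose $\mathcal S$ with $q_{\mathcal S}=q$ at $(x,y^*)$ and at every $(x_n,y_n^*)$. If $\rho>0$, add to $\mathcal S$ the null pair obtained by normalizing $(x_n-x,y_n^*-y^*)$ for large $n$. For $M\in\mathcal M(\mathcal S)$,
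$$q(x_n,y_n^*)\ge\langle y_n^*,Mx_n\rangle=\langle y^*,Mx\rangle+\langle y_n^*-y^*,M(x_n-x)\rangle+o(1).$$
Hence $\lim q(x_n,y_n^*)\ge\langle y^*,Mx\rangle+\rho$. Taking the supremum over $M$ proves (3), on the whole of $X\times Y^*$. □

To identify Hölder pairs, say that a dual space has property $(U_r)$, $1<r<\infty$, if some equivalent norm $|\cdot|$ satisfies
$$\liminf_n\big[|z_n|^r-\|z_n-z\|^r\big]\ge|z|^r\quad\text{whenever }z_n\to z\text{ weakly}^*.$$
This is the sequential form of having an equivalent weak\* asymptotically uniformly convex norm of power type $r$. See [4] for its duality with asymptotic uniform smoothness.

**Corollary 3.1.** Let $X$ be reflexive, $1<r<\infty$ and $1\le s<\infty$.

(i) If $X$ has $(U_r)$ and $Y^*$ has $(U_{r'})$, then $(X,Y)$ is a Hölder pair.

(ii) $(X,\ell_r)$ is a Hölder pair if and only if $X$ has $(U_r)$. Likewise, $(\ell_r,Y)$ is a Hölder pair if and only if $Y^*$ has $(U_{r'})$.

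(iii) $(\ell_r,\ell_s)$ is a Hölder pair if and only if $r\le s$, and $(L_r,L_s)$ is one if and only if $r\le2\le s$.

*Proof.* (i) Take $q(x,y^*)=|x|^r+|y^*|^{r'}$ and use Young's inequality.

(ii) In $\ell_r$, weak convergence $z_n\to z$ implies $\|z_n\|^r-\|z_n-z\|^r\to\|z\|^r$. So (i) gives sufficiency. Conversely, let $(X,\ell_r)$ be a Hölder pair. Take $q$ from the proof of Theorem 3.3 and put
$$\psi(x)=\sup_{y^*\in\ell_{r'}}\big[q(x,y^*)-\|y^*\|^{r'}/r'\big].$$
By (8), $\psi$ is convex and positively homogeneous of degree $r$, and $0\le\psi(x)\le b^r\|x\|^r/r$.

If $x_n\to x$ weakly, test the supremum defining $\psi(x_n)$ with $y^*+\|x_n-x\|^{r-1}e_n$, where $(e_n)$ is the unit vector basis. By (3),
$$\liminf_n\big[\psi(x_n)-\|x_n-x\|^r/r\big]\ge\psi(x).$$
Thus $|x|=(\|x\|^r+r\psi(x)+r\psi(-x))^{1/r}$ is the required norm. For $(\ell_r,Y)$, exchange the two variables and the two exponents.

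(iii) If $r\le s$, the limit relation in (ii) shows that $\ell_r$ has $(U_r)$ and that $\ell_{s'}$ has $(U_{r'})$. In $L_r$ with $1<r\le2$ one has, see [3],
$$\|a+h\|^2+\|a-h\|^2\ge2\|a\|^2+2(r-1)\|h\|^2.$$
With $a=(z_n+z)/2$ and $h=(z_n-z)/2$, this gives $(U_2)$ for a multiple of the norm. Sufficiency now follows from (i).

Suppose that $X$ contains a copy of $\ell_\alpha$ and that $Y$ has a quotient isomorphic to $\ell_\beta$, where $1\le\beta<\alpha<\infty$. The unit vectors of $\ell_\alpha$ and the coordinate functionals of $\ell_\beta$ give, after normalization, a null pair. By Pitt's theorem every operator $\ell_\alpha\to\ell_\beta$ is compact. Hence $\langle y_n^*,Mx_n\rangle\to0$ for every $M\in L(X,Y)$, and Theorem 3.3(iii) fails. This settles the sequence spaces. For $(L_r,L_s)$ take $\alpha=\max\{r,2\}$ and $\beta=\min\{s,2\}$. These classical facts can be found in [1]. □

**Example 3.2.** Let $1<r<\infty$. Every directionally differentiable Lipschitz mapping of $\ell_r$ into itself has a p-compact approximation at every point. The same statement for $L_r$ is true only when $r=2$.

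## 4. Second-order existence conditions

For $M_0\in L(X,Y)$ define
$$\widetilde F(x)=\frac{F(x)-y_0-M_0(x-x_0)}{\|x-x_0\|}\quad(x\ne x_0),\qquad\widetilde F(x_0)=\{0\}.$$
Its modulus is taken at $(x_0,0)$.

**Theorem 4.1 (Necessary and sufficient conditions).** Let $X$ be reflexive.

(i) Let $(X,Y)$ be a Hölder pair with $\dim X\ge2$. Then $F$ has an asymptotically p-compact second-order strong approximation $(A,B)$ with $A$ norm bounded if and only if $\mu(F)<\infty$.

(ii) If $(\{M_0\},B)$ is a second-order strong approximation of $F$ with $B$ p-compact, then $\mu(\widetilde F)\le3\|B\|$.

(iii) A set $B$ as in (ii) exists for all $F$ and $M_0$ with $\mu(\widetilde F)<\infty$ if and only if $(X,Y)$ is a Hölder pair.

*Proof.* (i) Use Theorems 2.1 and 3.2, and take $B$ from Proposition 2.1.

(ii) For small $\delta$, the sets $Q_\delta(V)$ formed from $\widetilde F$ lie within $\varepsilon$ of $\{N(v,v)\mid N\in B,\ v\in V\}$. If $v\in S_X$ and $\|v-a\|\le t\le1$, then $\|N(v,v)-N(a,a)\|\le3\|B\|t$. Since each $B(a,a)$ is relatively compact, we conclude as in Theorem 2.1.

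(iii) For a Hölder pair, let $A$ be a p-compact strong approximation of $\widetilde F$, and take $B=\widehat A$ from (7). Multiplying the estimate for $\widetilde F$ by $\|x-x_0\|$ gives the second-order estimate for $F$. As $B$ is bounded, $\{M_0\}$ is a first-order strong approximation.

If the pair is not Hölder, take a countable family $\mathcal S$ without an adapted operator, and $f$ from Lemma 3.1. For $F(x)=\{\|x\|f(x)\}$ and $M_0=0$ at $(0,0)$, we have $\widetilde F=f$, so $\mu(\widetilde F)<\infty$. By homogeneity, a set $B$ as in (ii) would satisfy Lemma 3.1(b), which is impossible. □

Part (i) describes, for these pairs, exactly when the approximations assumed in [13, Theorem 4.2] exist. Applied to selections of $F$, it does the same for [13, Theorem 4.1].

## 5. Consequences for optimality conditions

Let $C\ne Y$ be a convex cone with nonempty interior, and consider
$$\text{(P)}\qquad\min F(x),\ \text{ subject to }x\in S.$$
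Theorem 3.1 of [13] states the following. Let $(x_0,y_0)$ be a local weakly efficient solution of (P), and let $A$ be an asymptotically p-compact first-order approximation there. Then, for each $v$ in the contingent cone $T(S,x_0)$,
$$Mv\notin-\operatorname{int}C\quad\text{for some }M\in\text{p-cl}A\cup(\text{p-}A_\infty\setminus\{0\}).\tag{9}$$
A point is thus shown to be nonoptimal by finding $A$ and $v$ that violate (9).

Let $F=f\in\mathcal H$ and $(x_0,y_0)=(0,0)$. A violation at $v\in S_X$ requires
$$f(v)\in-\operatorname{int}C\quad\text{and}\quad-f(-v)\in-\operatorname{int}C.\tag{10}$$
Indeed, each of these two vectors is a limit of vectors $M_nv$ with $M_n\in A$. Either it lies in $(\text{p-cl}A)v$, or $\|M_n\|\to\infty$ and a nonzero element of p-$A_\infty$ annihilates $v$. In the latter case (9) holds.

One might hope that the unbounded approximations allowed in [13] make up for the lack of bounded ones. The next theorem shows that generically they do not.

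**Theorem 5.1 (Dichotomy).** Let $X$ be reflexive, and take first-order approximations at $(0,0)$.

(i) Let $(X,Y)$ be a Hölder pair. For every $f\in\mathcal H$ and $v\in S_X$ satisfying (10), some p-compact approximation of $f$ violates (9) at $v$.

(ii) If $(X,Y)$ is not a Hölder pair, then all $f$ in a residual subset of $\mathcal H$ have the following property. For every asymptotically p-compact approximation $A$ of $f$ and every $v\in X$, there is $M\in\text{p-}A_\infty\setminus\{0\}$ with $Mv=0$. In particular, (9) holds for all such $A$ and $v$, whether or not the point is optimal.

*Proof.* (i) Take a p-compact approximation $A$. For each $u\in S_X$ choose $M_u\in\text{p-cl}A$ with $M_uu=f(u)$. Let $L$ be the Lipschitz constant of $f$. Choose $t\in(0,1)$ so that the closed balls of radius $(\|A\|+L)t$ about $f(v)$ and $-f(-v)$ lie in $-\operatorname{int}C$.

If $\|u-v\|\le t$ or $\|u+v\|\le t$, then $M_uv$ lies in one of these balls, and we put $M'_u=M_u$. Otherwise $d(v,\mathbb Ru)\ge t/2$. We then choose $g_u\in X^*$ with $g_u(u)=0$, $g_u(v)=1$ and $\|g_u\|\le2/t$, and put
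$$M_u'=M_u+g_u\otimes(f(v)-M_uv).$$
The set $A'=\{M'_u\mid u\in S_X\}$ is p-compact, and $M'_uu=f(u)$ for all $u$. Moreover p-$A'_\infty=\{0\}$, and $(\text{p-cl}A')v$ lies in the two balls.

(ii) For $e\in S_X$ and $0<\lambda\le1$, let $\mathcal H(e,\lambda)$ be the vector space of those $f\in\mathcal H$ that satisfy condition (a) of Lemma 3.1. Norm it by $\|f\|_{\mathcal H}+\inf\|A\|$, where the infimum is over the sets $A$ in that condition.

This space is complete. Indeed, for an absolutely convergent series $\sum f_n$, choose corresponding sets $A_n$ with $\sum\|A_n\|<\infty$. The set $\{\sum_{n\ge m}M_n\mid M_n\in A_n\}$ is p-compact and serves for $\sum_{n\ge m}f_n$, and its norm tends to $0$ as $m\to\infty$.

By Theorem 3.3 and Lemma 3.1, the continuous inclusion $\mathcal H(e,\lambda)\to\mathcal H$ is not onto. By the open mapping theorem its range is meager. So there is a residual set of $f$ lying in none of the spaces $\mathcal H(e,1/m)$, where $m\ge1$ and $e$ ranges over a countable dense subset of $S_X$.

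Fix such an $f$, an asymptotically p-compact approximation $A$, and $v\in S_X$. The set $A^m=\{M\in A\mid\|M\|\le m\}$ is p-compact. Hence there is $v_m$ with $\|v_m-v\|\le2/m$ and $f(v_m)\notin\operatorname{cl}(A^mv_m)$. Since $f(v_m)\in\operatorname{cl}(Av_m)$, there is $M_m\in A$ with
$$\|M_m\|>m,\qquad\|M_mv_m-f(v_m)\|\le1.$$
It follows that $M_mv/\|M_m\|\to0$. A nonzero pointwise limit of a subsequence of $M_m/\|M_m\|$ is the required $M$. □

**Example 5.1.** Let $X=Y=S=L_4$, and let $C$ be any cone as above. For fixed $v\in S_X$, the mappings satisfying (10) form a nonempty open subset of $\mathcal H$, since a suitable rank-one operator belongs to it. This set meets the residual set of Theorem 5.1(ii). We obtain a Lipschitz objective that decreases strictly along the ray $\mathbb R_+v$, so that $(0,0)$ is not a local weakly efficient solution. Yet no admissible approximation and no direction violate (9). By Theorem 5.1(i), an objective in $\mathcal H$ satisfying (10) cannot behave in this way when $X=Y=\ell_4$ or $X=Y=L_2$.

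In summary, for separable spaces with reflexive domain, inequality (3) decides three things: whether the modulus $\mu$ governs existence at order 1, whether it does so at order 2, and whether (9) can exclude points for generic objectives in $\mathcal H$. Reflexivity enters through the compactness of $K$ in Theorem 3.2. For nonreflexive domains we have obtained a criterion only when $X=Y=\ell_1$.
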